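# Oracle Theorems for the Parameters of the Non-Local Means Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the search window, the patch size and the filtering parameter $H$ of the Non-Local Means Filter can be chosen from one noisy image almost as well as by an "Oracle" who knows the original image. The noise is white and Gaussian with known variance $\sigma^2$. The image is any array of $n$ pixels with dynamic range at most $n\sigma$, and the pixels are not split. Over all windows, all patch sizes $m$ and all $H^2\ge\sigma^2/\sqrt m$, a penalized form of Stein's unbiased risk estimate attains the best root mean squared error up to $C\sigma(\ln n)^{5/2}/\sqrt n$. For the standard central weight every $H>0$ is covered, at the price of a factor $1+o(1)$ and of further logarithms. The unpenalized estimate has a similar guarantee on lists of polylogarithmic size. These results follow from selection theorems for nonlinear estimators, in which linearity or a Lipschitz condition is replaced by moment bounds on the error and on its derivatives of logarithmic order.

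## 1 Introduction

Consider an image observed in additive Gaussian noise,
$$Y(x)=f(x)+\sigma\xi(x),\qquad x\in\mathbf I,\tag{1}$$
where $\mathbf I$ is a square grid of $n$ pixels, $f$ is unknown, the $\xi(x)$ are independent standard normal variables, and $\sigma>0$ is known.

The Non-Local Means Filter of Buades, Coll and Morel (2005 [4]) estimates $f(x)$ by a weighted mean of the observations in a search window. The weights decrease with the distance between patches, at a speed set by a parameter $H$. The result depends strongly on the window, the patch and $H$.

Jin, Grama and Liu (2012 [9]) point out that the optimal choice of the window and the patch is an open problem. For Hölder images of smoothness $\beta$ they obtain the rate $n^{-2\beta/(2\beta+2)}$. Their window depends on the unknown smoothness, and their filter is modified so that the weights and the mean use disjoint sets of pixels. Arias-Castro, Salmon and Willett (2012 [1]) and Maleki, Narayan and Baraniuk (2012 [14]) give rates for images with edges. These results describe the worst case over a class. They do not say which parameters suit a given image.

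In practice one minimizes Stein's unbiased risk estimate (SURE, 1981 [17]). This was proposed for Non-Local Means by Van De Ville and Kocher (2009 [18]), and in a local form by Duval, Aujol and Gousseau (2011 [7]). However, unbiasedness for each fixed parameter does not imply that the minimizer is good.

Selection and aggregation without sample splitting are well understood for affine estimators: see Kneip (1994 [12]), Leung and Barron (2006 [13]), Dalalyan and Salmon (2012 [5]) and Bellec (2018 [2]). Donoho and Johnstone (1995 [6]) treat coordinatewise thresholding. For general nonlinear estimators, the closest work that we know is that of Bellec and Zhang (2021 [3]), who assume a Lipschitz condition. Their remainder for the root mean squared error is in general of order $\sigma n^{-1/4}$. They show that SURE can lose this much when it chooses between two Lipschitz estimators. Such a remainder is as large as the error itself in the case $\beta=1$ of [9].

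In this paper we obtain a remainder of order $\sigma n^{-1/2}$, up to logarithms, for the unsplit filter. The leading constant is one, and the only assumption on the image is $\max f-\min f\le n\sigma$. The benchmark is the true risk of the filter with the best parameters. The parameter $H$ is subject to a lower bound, which we remove for the standard central weight at the cost of a factor $1+o(1)$. The parameters may also vary from region to region.

The main idea is to use derivatives of high order. Each output pixel of the filter is holomorphic along most complex lines, on a disc whose radius is only logarithmically small. This bounds its derivatives of order $\ln n$. We then show that the error of SURE is controlled by the loss together with an observable sum of derivatives. That sum is in turn controlled by the risk, so it can serve as a penalty.

Section 2 defines the "Oracle" and states two general selection theorems. Section 3 applies them to the Non-Local Means Filter. Section 4 concludes, and Section 5 contains the proofs.

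## 2 Main results

### 2.1 Notations

Let $\mathbf I=\{1,\dots,N\}^2$ with $N\ge2$, and let $n=N^2$. Images are extended by mirror symmetry: in each coordinate, $i$ and $i'$ are identified when $i\equiv i'$ or $i+i'\equiv1$ modulo $2N$. We put $\operatorname{osc}y=\max y-\min y$.

For a vector, matrix or tensor, $\|\cdot\|$ is the square root of the sum of the squared entries. The operator norm is $\|\cdot\|_{\rm op}$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The tensor of all partial derivatives of order $j$ is denoted by $D^j$, and $\partial_x$ is the derivative with respect to the value at pixel $x$. The letters $C,c$ denote positive absolute constants.

An estimator is a map $F=(F_x)_{x\in\mathbf I}$ from $\mathbf R^{\mathbf I}$ to itself. Its error and its risk are
$$\mathrm{MSE}(F)=\frac1n\|F(Y)-f\|^2,\qquad R(F)=\mathbb E\,\mathrm{MSE}(F).$$
For a smooth $F$ and $Q\subset\mathbf I$, Stein's estimate of the squared error on $Q$ is
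$$S_Q(F)=\sum_{x\in Q}\Big((F_x(Y)-Y(x))^2+2\sigma^2\partial_xF_x(Y)-\sigma^2\Big).$$

### 2.2 The "Oracle" choice of the parameters

Let $0\le h<N$ and $0\le\eta<N/2$ be integers. The search window is $\mathbf U_{x,h}=\{x'\in\mathbf I:\|x'-x\|_\infty\le h\}$, and a patch has $m=(2\eta+1)^2$ pixels. Put
$$d^2(x,x')=\frac1m\sum_{\|p\|_\infty\le\eta}\big(Y(x+p)-Y(x'+p)\big)^2\quad(x'\ne x),\qquad d^2(x,x)=s.$$
The Non-Local Means Filter with parameter $\theta=(h,\eta,H,s)$ is
$$\widehat f_\theta(x)=\sum_{x'\in\mathbf U_{x,h}}w_{x'}Y(x'),\qquad w_{x'}=\frac{e^{-d^2(x,x')/H^2}}{\sum_{x''\in\mathbf U_{x,h}}e^{-d^2(x,x'')/H^2}}.\tag{2}$$
The number $s$ sets the central weight. The standard definition has $s=0$, and $s=2\sigma^2$ is the choice of Salmon (2010 [16]). We allow $H=\infty$.

For $1\le b\le n$, let $\Theta_b$ be the set of all $\theta$ such that
$$H^2\ge\frac{\sigma^2}{b\sqrt m},\qquad 0\le s\le2\sigma^2.\tag{3}$$
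Here $\sigma^2/\sqrt m$ is the order of the fluctuations of $d^2$ on a constant image. The "Oracle" knows $f$ and has the risk
$$R^*(f)=\inf_{\theta\in\Theta_b}R(\widehat f_\theta).$$

One always has $R^*(f)\ge\sigma^2/n$. Indeed, the filter commutes with the addition of a constant. Its average error is therefore the average of the noise plus an independent variable.

### 2.3 Selection among regular estimators

Let $\ell\ge2$ be an integer with $n\le e^\ell$, and let $\sqrt\ell\le\Lambda\le e^\ell$.

**Definition.** An estimator $F$ is *$(\ell,\Lambda)$-regular at $f$* if it is smooth, its derivatives of order at most $\ell+1$ have polynomial growth, and the normalized error $u(\xi)=\sigma^{-1}(F(f+\sigma\xi)-f)$ satisfies
$$\|D^ju\|_{L^{2\ell}}\le e^\ell\Lambda^j\qquad\text{for } j\in\{0,\ell,\ell+1\}.\tag{4}$$

In our applications $\ell$ is a multiple of $\ln n$, so the factor $e^\ell$ is a power of $n$. In particular, (4) allows polynomially large Lipschitz constants.

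Set $r=e^{-6}/\Lambda$ and $a=60\ell/r$, and define the statistic
$$V_Q(F)=\Big(\sum_{x\in Q}\sum_{j=1}^{\ell-1}(r\sigma)^{2j}\|D^jF_x(Y)\|^2\Big)^{1/2}.$$
Let $F_1,\dots,F_K$ be estimators. Let $\mathfrak P$ be a family of partitions of $\mathbf I$, and $\mathcal Q$ the set of all their cells. For $\mathcal P\in\mathfrak P$ and indices $\mathbf i=(i_Q)_{Q\in\mathcal P}$, let $F_{\mathcal P,\mathbf i}$ be the estimator equal to $F_{i_Q}$ on each cell $Q$. Given $0<\epsilon\le1/2$, let $\widehat f$ be the estimator $F_{\mathcal P,\mathbf i}$ whose indices minimize
$$\sum_{Q\in\mathcal P}\Big(S_Q(F_{i_Q})+2a\sigma V_Q(F_{i_Q})+\frac{2a^2\sigma^2}{\epsilon}\Big).\tag{5}$$
If $\mathfrak P$ contains only the trivial partition, we call $\widehat f$ the *global choice*. It does not depend on $\epsilon$.

**Theorem 1.** *Assume that $F_1,\dots,F_K$ are $(\ell,\Lambda)$-regular at $f$ and that $K\operatorname{card}\mathcal Q\le e^\ell$. Then, for all $\mathcal P\in\mathfrak P$ and all $\mathbf i$,*
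$$R(\widehat f)\le(1+4\epsilon)R(F_{\mathcal P,\mathbf i})+\frac{10a^2\sigma^2}{\epsilon n}\operatorname{card}\mathcal P.\tag{6}$$
*The global choice satisfies*
$$\sqrt{R(\widehat f)}\le\min_i\sqrt{R(F_i)}+\frac{7a\sigma}{\sqrt n}.\tag{7}$$

The proof is in Section 5.1.

The next theorem concerns SURE without a penalty. Its benchmark is the smallest error actually realized on the given noisy image.

**Theorem 2.** *Assume that $F_1,\dots,F_K$ are $(\ell,\Lambda)$-regular at $f$, and let $\hat\imath$ minimize $S_{\mathbf I}(F_i)$. Then*
$$\mathbb E\Big(\sqrt{\mathrm{MSE}(F_{\hat\imath})}-\min_i\sqrt{\mathrm{MSE}(F_i)}\Big)\le\frac{CK\ell\Lambda^2\sigma}{\sqrt n}.\tag{8}$$
*Conversely, let $2\le K\le n$ and $\ell=\lceil20\ln n\rceil$. There are $K$ estimators, $(\ell,\sqrt\ell)$-regular at $f=0$, for which the left side of (8) is at least $cK\sigma/\sqrt n$.*

The proof is in Section 5.2. The converse shows that, for general regular estimators, the penalty in Theorem 1 cannot be dropped.

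## 3 Convergence theorems for Non-Local Means

From now on $\ell=\lceil20\ln n\rceil$ and $1\le b\le n$. We first show that the filter is regular, uniformly in the image and in the parameters.

We also consider filters with $T$ passes. Starting from $Y_0=Y$, the image $Y_t$ is obtained by (2) with its own parameters. Its weights are computed from one of $Y_0,\dots,Y_{t-1}$ and are applied to one of $Y_0,\dots,Y_{t-1}$.

**Theorem 3.** *(i) If $\operatorname{osc}f\le n\sigma$ and $\theta\in\Theta_b$, then $\widehat f_\theta$ is $(\ell,\Lambda)$-regular at $f$ with $\Lambda=300\,b\,\ell^{3/2}$.*

*(ii) If $\operatorname{osc}f\le b\sigma$ and every pass has $H\ge\sigma/b$, then $Y_T$ is $(\ell,\Lambda)$-regular at $f$ with $\Lambda=C_Tb^{4T}\ell^{2T+1}$, provided that $\Lambda\le e^\ell$. Here $C_T$ depends only on $T$.*

The proof is in Section 5.3.

We now apply rule (5) with $\Lambda=300\,b\,\ell^{3/2}$. The candidates are the filters $\widehat f_\theta$, $\theta\in\Theta_b$, for which $\sigma^2/H^2$ and $s/\sigma^2$ are multiples of $n^{-4}$. For $\mathfrak P$ we take any family of partitions into rectangles. We write $\widehat f_{\mathcal P,\boldsymbol\theta}$ for the filter that uses the parameter $\theta_Q$ at the pixels of $Q\in\mathcal P$. Its windows and patches are not confined to $Q$.

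**Theorem 4.** *Suppose that $\operatorname{osc}f\le n\sigma$. The global choice satisfies*
$$\sqrt{R(\widehat f)}\le\sqrt{R^*(f)}+\frac{Cb\,\sigma(\ln n)^{5/2}}{\sqrt n}.\tag{9}$$
*In general, for every $\mathcal P\in\mathfrak P$ and all $\theta_Q\in\Theta_b$,*
$$R(\widehat f)\le(1+7\epsilon)R(\widehat f_{\mathcal P,\boldsymbol\theta})+\frac{Cb^2\sigma^2(\ln n)^5}{\epsilon n}\operatorname{card}\mathcal P.\tag{10}$$

Thus, for $b=1$, the global choice has risk at most $(1+o(1))R^*(f)$ along every sequence of such images with $R^*(f)\gg\sigma^2(\ln n)^5/n$.

For the standard central weight, the restriction on $H$ can be removed.

**Corollary 1.** *Let $n$ exceed an absolute constant, and take $b=\ell^4$ and $\epsilon=1/\ell$. If $\operatorname{osc}f\le n\sigma$, then for every $\mathcal P\in\mathfrak P$ and all $\theta_Q=(h_Q,\eta_Q,H_Q,0)$ with $0<H_Q\le\infty$,*
$$R(\widehat f)\le\Big(1+\frac C{\ln n}\Big)R(\widehat f_{\mathcal P,\boldsymbol\theta})+\frac{C\sigma^2(\ln n)^{14}}n\operatorname{card}\mathcal P.$$

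For the risk averaged over the pixels, the rate of [9] follows without splitting and without knowledge of the smoothness.

**Corollary 2.** *Fix $0<\beta\le1$, $L>0$ and $\sigma>0$. Uniformly over the images with $|f(x)-f(x')|\le L(\|x-x'\|_\infty/N)^\beta$, the global choice with $b=1$ satisfies*
$$R(\widehat f)\le(2+o(1))\,L^{\frac2{\beta+1}}\big(\sigma^2/n\big)^{\frac{\beta}{\beta+1}}.$$

Our last result concerns the rule of [18], which has no constants to set.

**Theorem 5.** *Suppose that $\operatorname{osc}f\le n\sigma$, and let $\widehat\theta$ minimize $S_{\mathbf I}(\widehat f_\theta)$ over a fixed list of $K$ elements of $\Theta_b$. With minima taken over this list,*
$$\mathbb E\Big(\sqrt{\mathrm{MSE}(\widehat f_{\widehat\theta})}-\min_\theta\sqrt{\mathrm{MSE}(\widehat f_\theta)}\Big)\le\frac{CKb^2\sigma(\ln n)^4}{\sqrt n}.\tag{11}$$
*If $K\le n^{20}$, then also*
$$\mathbb E\Big(\mathrm{MSE}(\widehat f_{\widehat\theta})-\min_\theta\mathrm{MSE}(\widehat f_\theta)\Big)\le\frac{Cb\,\sigma(\sigma+\operatorname{osc}f)(\ln n)^3}{\sqrt n}.\tag{12}$$

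Geometric grids for $h$, $\eta$ and $H$ over polynomial ranges have polylogarithmic size. For them, (11) is again of order $\sigma/\sqrt n$ up to logarithms. Theorems 4 and 5 and the corollaries are proved in Sections 5.4 and 5.5.

## 4 Conclusion

For images of dynamic range at most $n\sigma$, the parameters of the Non-Local Means Filter in the range (3) can be learned from the noisy image itself. For $b=1$ the cost is, up to logarithms, that of estimating one number per region. The dependence between the weights and the observations requires no change to the filter. The selection theorems also apply to filters with several passes, under the conditions of Theorem 3(ii).

The constants and the powers of the logarithm have not been optimized, and rule (5) is of theoretical interest. We have assumed that $\sigma$ is known. Nonsmooth variants are not covered, such as hard thresholding of the weights or a central weight defined by a maximum.

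## 5 Proofs of the main results

By scaling we take $\sigma=1$. For a family $U=(U_x)_{x\in\mathbf I}$ of functions of $\xi$ with values in a Euclidean space, put
$$\delta(U)=\sum_x\big(\xi(x)U_x-\partial_xU_x\big).$$
With $u=\mathbf 1_Q\,(F(f+\xi)-f)$, expanding the square gives
$$S_Q(F)=\|u\|^2-2\delta(u)+\sum_{x\in Q}(\xi(x)^2-1).\tag{13}$$
Multiplication by $\mathbf 1_Q$ preserves (4). In Lemmas 1–3, $u$ is any smooth field with the growth and moment properties of the Definition.

We use three standard facts [8, 15]. The first two hold when the functions and derivatives involved have polynomial growth.

**(G1)** One has $\mathbb E\langle\delta(U),\Phi\rangle=\mathbb E\sum_x\langle U_x,\partial_x\Phi\rangle$. In particular $\mathbb E\delta(u)=0$. Moreover $\mathbb E\delta(u)^2\le\mathbb E\|u\|^2+\mathbb E\|Du\|^2$.

**(G2)** If $u=\sum_ku^{(k)}$ is the Hermite expansion by degree, then $\mathbb E\|D^ju\|^2=\sum_k(k)_j\,\mathbb E\|u^{(k)}\|^2$, where $(k)_j=k(k-1)\cdots(k-j+1)$.

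**(G3)** A real or complex polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{j/2}\|P\|_{L^2}$ for $p\ge2$.

### 5.1 Proof of Theorem 1

Put
$$V^2=\sum_{j=1}^{\ell-1}r^{2j}\|D^ju\|^2,\qquad G=(1+\|u\|^2+V^2)^{1/2},\qquad k_*=\Big\lfloor\frac1{2r^2}\Big\rfloor.$$
Since $\Lambda\ge\sqrt\ell$, we have $k_*\ge2\ell$.

**Lemma 1.** *For $0\le j\le\ell$,*
$$\sum_{k>k_*}(2r^2k)^j\,\mathbb E\|u^{(k)}\|^2\le e^{-8\ell}.\tag{14}$$
*Moreover $\mathbb EV^2\le\mathbb E\|u\|^2+1$.*

*Proof.* For $k>k_*$ we have $2r^2k>1$ and $(k)_\ell\ge(k/2)^\ell$. Hence
$$(2r^2k)^j\le(2r^2k)^\ell\le(2r)^{2\ell}(k)_\ell.$$
By (G2) and (4), the sum in (14) is at most $(2r)^{2\ell}\mathbb E\|D^\ell u\|^2\le(2e^{-5})^{2\ell}\le e^{-8\ell}$.

Next, (G2) gives
$$\mathbb EV^2\le\sum_{j=1}^{\ell-1}2^{-j}\sum_k(2r^2k)^j\,\mathbb E\|u^{(k)}\|^2.$$
In the inner sum, the terms with $k\le k_*$ contribute at most $\mathbb E\|u\|^2$. The others are bounded by (14). ∎

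The next lemma is the central step. Moment recursions by integration by parts are classical [15]. Normally such a recursion does not close, because the derivative of $\delta(u)$ involves $\delta(Du)$. We close it by treating all derivatives of order less than $\ell$ at once. Comparisons between the successive derivatives of a Gaussian polynomial also appear, for another purpose, in Kelley and Meka [11].

**Lemma 2.** $\|\delta(u)/G\|_{L^{2\ell}}\le8\ell/r$.

*Proof.* Let $U_x=(r^jD^ju_x)_{0\le j<\ell}$ and $X=\delta(U)=(r^j\delta(D^ju))_{0\le j<\ell}$. Then $G^2=1+\|U\|^2$. It suffices to bound $Z=\|X\|/G$, since $\delta(u)$ is a component of $X$. Put
$$\tau=r^\ell\|D^\ell u\|,\qquad\tau'=r^\ell\|\delta(D^\ell u)\|.$$
By (4), $\|\tau\|_{L^{2\ell}}\le e^{-5\ell}\le1$. The Cauchy–Schwarz inequality gives
$$\|\delta(D^\ell u)\|\le\|\xi\|\,\|D^\ell u\|+\sqrt n\,\|D^{\ell+1}u\|.$$
Since $\|\xi\|_{L^{2\ell}}\le\sqrt{n+2\ell}\le e^\ell$, it follows that $\|\tau'\|_{L^\ell}\le e^{-4\ell}(1+\Lambda)\le\Lambda$.

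Differentiation shifts the components of $U$ by one place, so $\|DU\|^2=r^{-2}(V^2+\tau^2)$. Also $\partial_xX=U_x+\delta(\partial_xU)$, and the same shift applies to the last term. Using $\|DG\|\le\|DU\|$ and $G\ge1$, we obtain
$$\frac{\|DG\|}G\le\frac{1+\tau}r,\qquad\frac{\|DX\|}G\le1+\frac{Z+\tau'}r.\tag{15}$$

Let $p=2\ell$ and $\Phi=\|X\|^{p-2}X/G^p$. Then
$$\|D\Phi\|\le p\,\frac{\|X\|^{p-2}\|DX\|}{G^p}+p\,\frac{\|X\|^{p-1}\|DG\|}{G^{p+1}}.$$
By (G1), $\mathbb EZ^p=\mathbb E\langle\delta(U),\Phi\rangle\le\mathbb E\big(G\|D\Phi\|\big)$. With (15) this yields
$$\mathbb EZ^p\le p\,\mathbb E\Big[Z^{p-2}\Big(1+\frac{\tau'}r\Big)\Big]+\frac pr\,\mathbb E\big[Z^{p-1}(2+\tau)\big].$$
The number $z=\|Z\|_{L^p}$ is finite by polynomial growth. Hölder's inequality and $1+\Lambda/r\le2/r^2$ give
$$z^2\le\frac{2p}{r^2}+\frac{3pz}r.$$
Therefore $z\le4p/r$. ∎

We now prove the theorem. For the field $u$ attached to a pair $(i,Q)$, put $\Xi_{i,Q}=(|\delta(u)|-aG)_+$ and $Z_0=|\delta(u)|/G$. Since $a\ge e^2\cdot8\ell/r$, Lemma 2 gives
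$$\mathbb E\big(Z_0^2\mathbf 1_{Z_0>a}\big)\le a^2\,\mathbb E(Z_0/a)^{2\ell}\le a^2e^{-4\ell}.$$
By Lemma 1 and (4), $\mathbb EG^2\le4e^{2\ell}$. As $\Xi_{i,Q}\le GZ_0\mathbf 1_{Z_0>a}$, the Cauchy–Schwarz inequality gives $\mathbb E\,\Xi_{i,Q}\le2ae^{-\ell}$. Hence
$$\mathbb E\sum_{i,Q}\Xi_{i,Q}\le2a.\tag{16}$$

The last sum in (13), added over the cells of a partition, does not depend on the partition. So rule (5) minimizes $\sum_{Q\in\mathcal P}J_{i_Q,Q}$, where
$$J_{i,Q}=\|u\|^2-2\delta(u)+2aV+2a^2/\epsilon.$$
We have $G\le1+\|u\|+V$, and $2a(1+t)\le\epsilon t^2+2a^2/\epsilon$ for $t\ge0$. Thus
$$J_{i,Q}\ge(1-\epsilon)\|u\|^2-2\Xi_{i,Q}.$$
On the other hand, $\mathbb E\delta(u)=0$, and $\mathbb EV\le1+(\mathbb E\|u\|^2)^{1/2}$ by Lemma 1. Thus
$$\mathbb EJ_{i,Q}\le(1+\epsilon)\mathbb E\|u\|^2+4a^2/\epsilon.$$
Apply the first inequality to the minimizer and the second to a fixed pair $(\mathcal P,\mathbf i)$. By (16),
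$$(1-\epsilon)\,nR(\widehat f)\le(1+\epsilon)\,nR(F_{\mathcal P,\mathbf i})+\frac{4a^2}\epsilon\operatorname{card}\mathcal P+4a.$$
This implies (6), since $\epsilon\le1/2$ and $a\ge2$.

The global choice satisfies (6) for every $\epsilon\le1/2$. Let $t^2=n\min_iR(F_i)$ and take $\epsilon=\min(1/2,a/t)$. Then $nR(\widehat f)\le t^2+14at+20a^2\le(t+7a)^2$, which is (7). ∎

### 5.2 Proof of Theorem 2

In the first moment, the loss alone is a sufficient normalization. The proof restricts a Gaussian polynomial to a random circle, a device used by Kane [10] for anticoncentration.

**Lemma 3.** $\displaystyle\mathbb E\,\frac{|\delta(u)|}{1+\|u\|}\le C\ell\Lambda^2$.

*Proof.* Let $v=\sum_{k\le k_*}u^{(k)}$. By (14), (G1) and (G2),
$$\mathbb E\|u-v\|^2\le e^{-8\ell},\qquad\mathbb E\delta(u-v)^2\le C\Lambda^2,\qquad\mathbb E\delta(v)^2\le(1+k_*)e^{2\ell}.$$
Moreover
$$\frac{|\delta(u)|}{1+\|u\|}\le\frac{|\delta(v)|}{1+\|v\|}+|\delta(u-v)|+|\delta(v)|\,\|u-v\|.$$
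The last two terms have expectation at most $C\Lambda$. It remains to treat the polynomial field $v$.

Let $\xi'$ be an independent copy of $\xi$, and put
$$\xi_t=\xi\cos t+\xi'\sin t,\qquad\xi'_t=-\xi\sin t+\xi'\cos t,\qquad g(t)=\langle\xi'_t,v(\xi_t)\rangle.$$
Then $g$ is a stationary random trigonometric polynomial of degree at most $q=k_*+1$. It has at most $2q$ arcs of monotonicity on the circle, so
$$\int_0^{2\pi}\frac{|g'(t)|}{1+|g(t)|}\,dt\le4q\ln(1+\max|g|).$$
By Parseval's identity, $\mathbb E\max g^2\le(2q+1)\mathbb Eg(0)^2\le(2q+1)e^{2\ell}$. Stationarity, Jensen's inequality and $\Lambda\le e^\ell$ now give
$$\mathbb E\,\frac{|g'(0)|}{1+|g(0)|}\le C\ell\Lambda^2.\tag{17}$$

Condition on $\xi$. The variable
$$g'(0)=-\langle\xi,v(\xi)\rangle+\langle\xi',Dv(\xi)\xi'\rangle$$
is a polynomial of degree at most two in $\xi'$, with mean $-\delta(v)$. Its second moment is therefore at least $\delta(v)^2$. By (G3) and the Paley–Zygmund inequality, $|g'(0)|\ge|\delta(v)|/2$ with conditional probability at least $1/144$.

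The variable $g(0)$ is centered normal with variance $\|v\|^2$. So $|g(0)|>4\|v\|$ with conditional probability less than $1/288$. Hence, with conditional probability at least $1/288$,
$$\frac{|g'(0)|}{1+|g(0)|}\ge\frac{|\delta(v)|}{8(1+\|v\|)}.$$
Together with (17), this proves the lemma. ∎

Let $u_i$ be the error of $F_i$, and put $W=\max_i|\delta(u_i)|/(1+\|u_i\|)$. By Lemma 3, $\mathbb EW\le CK\ell\Lambda^2$. Write $\hat t=\|u_{\hat\imath}\|$ and $t=\min_i\|u_i\|$. Formula (13) gives
$$\hat t^{\,2}-t^2\le2W(2+\hat t+t).$$
If $\hat t+t\ge1$, then $\hat t-t\le6W$. Otherwise $\hat t-t\le1$. This proves (8).

For the converse, number the pixels from $1$ to $n$, with basis vectors $\mathbf e_i$. Take $F_K=0$ and
$$F_i(y)=-K^2y(i)\,\mathbf e_i+K\mathbf e_n\qquad(i<K).$$
These maps are affine and satisfy (4) at $f=0$. For $i<K$,
$$S_{\mathbf I}(F_i)-S_{\mathbf I}(F_K)=(K^4+2K^2)\xi(i)^2-2K\xi(n)-K^2.$$
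With probability at least $c$, we have $\xi(n)\ge0$ and $|\xi(i)|\le1/(2K)$ for some $i<K$. The difference is then negative, so $\hat\imath<K$. The selected error has norm at least $K$, while $F_K$ has error zero. ∎

### 5.3 Proof of Theorem 3

Let $\zeta\in\mathbf C^{\mathbf I}$ have independent standard complex Gaussian coordinates, so that $\mathbb E|\zeta(x)|^2=1$ and $\mathbb E\zeta(x)^2=0$. For a real symmetric tensor $\mathsf T$ of order $j$, Wick's formula gives
$$\mathbb E\,|\mathsf T[\zeta,\dots,\zeta]|^2=j!\,\|\mathsf T\|^2.\tag{18}$$

**Lemma 4.** *Let $g$ be a real analytic function near $y\in\mathbf R^{\mathbf I}$, and let $j\ge1$. Suppose that, with probability at least $1-9^{-j}/4$, the function $z\mapsto g(y+z\zeta)$ extends holomorphically to $|z|<\rho$ and is bounded there by $M$. Then*
$$\|D^jg(y)\|\le\sqrt2\,M\sqrt{j!}\,\rho^{-j}.$$

*Proof.* Put $P=D^jg(y)[\zeta,\dots,\zeta]$. On the given event, Cauchy's inequality yields $|P|\le Mj!\rho^{-j}$. By (G3), $\mathbb E|P|^4\le9^j(\mathbb E|P|^2)^2$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $\frac12\mathbb E|P|^2$ to $\mathbb E|P|^2$. Thus $\mathbb E|P|^2\le2(Mj!\rho^{-j})^2$, and (18) concludes the proof. ∎

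*Proof of (i).* Fix a pixel $x$ and a real image $y$. Write $\phi_{x'}=d^2(x,x')/H^2$ for the exponents in (2), computed from $y$.

For $x'\ne x$ we have $d^2(x,x')=\|Ay\|^2/m$, where $A$ is the difference of two patch extraction operators. A pixel occurs at most four times in a mirrored patch, so $\|A\|_{\rm op}\le4$. Also $\operatorname{tr}A^\top A\le2m$. Hence $\phi_{x'}=y^\top By$ for a positive semidefinite matrix $B=B_{x'}$, and (3) gives
$$\|B\|_{\rm op}\le\frac{16b}{\sqrt m},\qquad\operatorname{tr}B\le2b\sqrt m,\qquad\|B\|^2\le32b^2.$$
The central exponent is a constant $\phi_x\le2b\sqrt m$. Put $\nu_{x'}=\ln(1/w_{x'})$. From $w_{x'}\le w_{x'}/w_x$ we get $\phi_{x'}\le\phi_x+\nu_{x'}$. Consequently
$$\|By\|^2\le\|B\|_{\rm op}\,\phi_{x'}\le32b^2(1+\nu_{x'}).\tag{19}$$

Consider the event on which $\|\zeta\|_\infty^2\le3\ell$ and, for every $x'\ne x$ in the window,
$$|\zeta^\top By|^2\le3\ell\|By\|^2,\qquad|\zeta^\top B\zeta|\le12\ell\|B\|.$$
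It is defined by at most $3n$ inequalities, each failing with probability at most $e^{-3\ell}$. For the linear forms this is the complex Gaussian tail. For the quadratic forms it follows from (18), from (G3) with $p=3\ell$, and from Markov's inequality. Since $n\le e^{\ell/20}$ and $\ell\ge28$, the event fails with probability at most $9^{-\ell-1}/4$.

Let $\rho=1/(250b\ell)$. Replacing $y$ by $y+z\zeta$ changes $\phi_{x'}$ by
$$\Delta_{x'}=2z\,\zeta^\top By+z^2\zeta^\top B\zeta\quad(x'\ne x),\qquad\Delta_x=0.$$
On our event, for $|z|<\rho$, inequality (19) gives
$$|\Delta_{x'}|\le\frac{20}{250}\sqrt{\frac{1+\nu_{x'}}\ell}+\frac{72}{250^2}\le\frac1{10}\Big(1+\frac{\nu_{x'}}\ell\Big).$$
By concavity it follows that
$$\sum_{x'}w_{x'}e^{|\Delta_{x'}|}\le e^{1/10}\sum_{x'}w_{x'}^{\,1-1/(10\ell)}\le e^{1/10}n^{1/(10\ell)}\le\frac54.$$
Hence $|\sum_{x'}w_{x'}e^{-\Delta_{x'}}|\ge3/4$. Writing $F$ for the filter, the function
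$$F_x(y+z\zeta)-y(x)=\frac{\sum_{x'}w_{x'}e^{-\Delta_{x'}}\big(y(x')-y(x)+z\zeta(x')\big)}{\sum_{x'}w_{x'}e^{-\Delta_{x'}}}$$
is therefore holomorphic on $|z|<\rho$ and bounded by $\frac53(1+\operatorname{osc}y)$. Since $\sqrt{\ell+1}/\rho\le\Lambda$, Lemma 4 shows that for every $y$,
$$\|D^jF_x(y)\|\le3(1+\operatorname{osc}y)\Lambda^j,\qquad1\le j\le\ell+1.\tag{20}$$

Finally, $\operatorname{osc}Y\le\operatorname{osc}f+2\|\xi\|_\infty$ and $|F_x(Y)-f(x)|\le\operatorname{osc}f+\|\xi\|_\infty$. Thus
$$\|D^ju\|\le3\sqrt n\,\big(1+\operatorname{osc}f+2\|\xi\|_\infty\big)\Lambda^j,\qquad0\le j\le\ell+1.\tag{21}$$
This gives polynomial growth. It also gives (4), because $3\sqrt n\,(1+n+2\sqrt{n+2\ell})\le e^\ell$. The inequalities $\sqrt\ell\le\Lambda\le e^\ell$ follow from $1\le b\le n$.

*Proof of (ii).* Let $\omega=1+\operatorname{osc}y$ and $\Gamma=40b^2\omega^2$. For the real input $y$, all intermediate images take their values in $[\min y,\max y]$.

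Perturb the two inputs of a pass by complex vectors of supremum norm at most $\varrho\le1/\Gamma$. The exponents change by at most $\kappa=4b^2\omega\varrho\le1/10$. The denominator does not vanish, and the changes of the weights have total modulus at most $3\kappa$. So the output changes by at most $3\kappa\omega+2\varrho\le\Gamma\varrho$.

By induction, $Y_T(x)$ is holomorphic on the polydisc of radius $\Gamma^{-T}$ about $y$, and differs there by at most $1$ from its value at $y$. Apply Lemma 4 on the event $\|\zeta\|_\infty^2\le3\ell$, with $\rho=\Gamma^{-T}/\sqrt{3\ell}$. This gives
$$\|D^ju\|\le\sqrt{2n}\,(2\ell\,\Gamma^T)^j,\qquad1\le j\le\ell+1.$$
For $y=Y$ and $p=4T\ell(\ell+1)$, we have $\|\omega\|_{L^p}\le1+b+C\sqrt p\le C\sqrt T\,b\ell$. Condition (4) follows for $j=\ell,\ell+1$. The case $j=0$ is as in (i). ∎

### 5.4 Proof of Theorem 4 and its corollaries

There are at most $n^{12}$ candidates and at most $n^2$ rectangles. So Theorem 1 applies, by Theorem 3(i), with $a\le Cb(\ln n)^{5/2}$.

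It remains to pass from the grid to $\Theta_b$. Put $\lambda=1/H^2\le n^{3/2}$ and $\omega=\operatorname{osc}Y$. Differentiating (2) gives
$$|\partial_\lambda\widehat f_\theta(x)|\le\omega(\omega^2+2),\qquad|\partial_s\widehat f_\theta(x)|\le\lambda\omega.$$
We have $\mathbb E\omega^6\le Cn^6$. Rounding $\lambda$ and $s$ down to multiples of $n^{-4}$ therefore changes each $\widehat f_\theta(x)$ by at most $C/n$ in $L^2$. It changes the square root of the risk by at most the same amount.

Now (9) follows from (7). Inequality (10) follows from (6), from $(t+t')^2\le(1+\epsilon)t^2+2t'^2/\epsilon$, and from $(1+4\epsilon)(1+\epsilon)\le1+7\epsilon$. ∎

*Proof of Corollary 1.* Parameters with $s=0$ and $H\ge\ell^{-2}$ belong to $\Theta_b$. We claim that for $s=0$ and $H<\ell^{-2}$,
$$\mathbb E\big(\widehat f_\theta(x)-Y(x)\big)^2\le128\,\ell^{-2}.\tag{22}$$
Given (22), the risk at $x$ is at least $(1-12/\ell)^2$. The identity filter ($h=0$) is available in $\Theta_b$ and has risk $1$. Replacing such a $\theta_Q$ by the identity thus multiplies the risk by at most $1+C/\ell$. The corollary then follows from (10).

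To prove (22), note that $(Y(x')-Y(x))^2\le m\,d^2(x,x')$. By Jensen's inequality,
$$\big(\widehat f_\theta(x)-Y(x)\big)^2\le mH^2\sum_{x'\ne x}w_{x'}\phi_{x'}.\tag{23}$$
Since $s=0$, we have $w_{x'}\le e^{-\phi_{x'}}$. The sum in (23) is therefore at most the entropy of the weights, which is at most $\ln n\le\ell$. This proves (22) when $m\le128\ell$.

Let $m>128\ell$ and $x'\ne x$, say $x'_1\ne x_1$. The points $x+p$ and $x'+p$ can be identified by the mirror symmetry only if $x_1+x_1'+2p_1\equiv1$ modulo $2N$. This holds for at most one $p_1\in[-\eta,\eta]$. Hence the eigenvalues $\mu_i\in[0,16]$ of $A^\top A$ have sum at least $m$. Whatever $f$ is,
$$\mathbb E\,e^{-\|AY\|^2/32}\le\prod_i(1+\mu_i/16)^{-1/2}\le e^{-m/64}.$$
It follows that $\mathbb P(d^2(x,x')\le1/4)\le e^{-m/128}\le e^{-\ell}$. Outside this event $\phi_{x'}\ge\ell^4/4$. As $w_{x'}\phi_{x'}\le e^{-\phi_{x'}/2}$, we get $\mathbb E\,w_{x'}\phi_{x'}\le2e^{-\ell}$. The expectation of (23) is then at most $2n^2e^{-\ell}\ell^{-4}$, which proves (22). ∎

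*Proof of Corollary 2.* For large $n$ we have $\operatorname{osc}f\le L\le n$ and $t=(L^2n)^{-1/(2\beta+2)}<1$. Take $H=\infty$ and $h=\lfloor Nt\rfloor$. Every window contains at least $(h+1)^2\ge nt^2$ pixels, so
$$R^*(f)\le L^2t^{2\beta}+\frac1{nt^2}=2L^{\frac2{\beta+1}}n^{-\frac\beta{\beta+1}}.$$
The square of the remainder in (9) is of smaller order. ∎

### 5.5 Proof of Theorem 5

Inequality (11) is (8) with $\Lambda=300\,b\,\ell^{3/2}$.

For (12), let $u_i$ and $G_i$ correspond to the $i$-th parameter of the list. Since $K\le e^\ell$, Lemma 2 gives
$$\Big\|\max_i\frac{|\delta(u_i)|}{G_i}\Big\|_{L^2}\le K^{1/(2\ell)}\,\frac{8\ell}r\le Cb\,\ell^{5/2}.$$
By (21), $\max_iG_i\le C\sqrt n\,(1+\operatorname{osc}f+\|\xi\|_\infty)$. Also $\mathbb E\|\xi\|_\infty^2\le C\ell$. Therefore
$$\mathbb E\max_i|\delta(u_i)|\le Cb\,\ell^3\sqrt n\,(1+\operatorname{osc}f).$$
By (13), the selected value of $\|u_i\|^2$ exceeds the smallest one by at most $4\max_i|\delta(u_i)|$. Dividing by $n$ gives (12). ∎
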